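# Robust Learning of Halfspaces – Sharp Thresholds From Coded Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** A classifier that is accurate on random inputs may still fail once an adversary flips a few input bits. The *robustness threshold* of a concept class is the number of flips that a learner can withstand with polynomially many examples. Gourdeau, Kanade, Kwiatkowska and Worrell asked for the threshold of halfspaces under the uniform distribution on the $n$-cube. It was known to lie between a constant and $O(\log n)$.

We show that it is a constant. The proof writes a code into the weights of a neuron, so that the vertices on its hyperplane are very rare, while many inputs are within a few flips of them.

We also determine the sample complexity for every accuracy $\varepsilon\le1/3$ and every budget $\rho=o(n)$, up to polynomial factors and an arbitrarily small change in the exponent. The first $\log_3\frac{\log(n/\varepsilon)}{\log(1/\varepsilon)}$ flips are free, and the remaining ones cost the volume of a Hamming ball. Hence at fixed accuracy the threshold is $\log_3\log n+O(1)$. Finally, we show that for polynomially bounded integer weights the threshold is $\Theta(\log n)$.

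## I. Introduction

Small changes to an input can mislead a trained classifier [1]. A basic question is how much more data is needed to rule out such mistakes. In the *exact-in-the-ball* model [2], [3], the learner receives uniformly random labeled vertices of the $n$-cube. Its hypothesis must agree with the target on the entire Hamming ball of radius $\rho$ around all but an $\varepsilon$-fraction of the vertices.

Gourdeau et al. proved that monotone conjunctions and decision lists can be learned in this model from polynomially many examples when $\rho=O(\log n)$, and that no larger budget is possible [3], [4]. They asked whether every sample-efficient PAC learner withstands $\log n$ flips, and named halfspaces as the natural next case [4]. The threshold of halfspaces is posed as an open problem again in [5] and [6]. The latter observes that there was no evidence for a threshold of $o(\log n)$.

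The best lower bound we are aware of is $2^{\Omega(\rho)}$ examples, inherited from conjunctions [4]; see also [7]. In the other direction, a union bound gives $n^{\rho}\cdot\mathrm{poly}(n/\varepsilon)$. Recent algorithms for robust learning of halfspaces address other models, namely corrupted training data [8] and Euclidean perturbations under log-concave distributions [9].

We resolve the problem as follows.

| Weights | Required number of examples | Possible if and only if |
|---|---|---|
| arbitrary | $\mathrm{poly}(n,1/\varepsilon)$ | $\rho=O(1)$ |
| arbitrary | $\mathrm{poly}(n)$, for a fixed $\varepsilon\le 1/3$ | $\rho\le\log_3\log n+O(1)$ |
| integers of size $\mathrm{poly}(n)$ | $\mathrm{poly}(n,1/\varepsilon)$ | $\rho=O(\log n)$ |

The first row is the problem as originally posed. It also gives a negative answer to the question about PAC learners. The lower bounds hold for all learners, and the positive results are attained in polynomial time.

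Our approach has a parallel in the *coded neurons* of Raviv, Jain, Upadhyaya, Bruck and Jiang [10]. They treat the robustness of a neuron as a coding problem, governed by the $\ell_1$-distance between the data and the neuron's hyperplane, and use replication and parity to enlarge this distance with no decoder. We instead make the distance small. The weights of our neuron are replicated checksums of Varshamov–Tenengolts type [11], and its hyperplane acts as a covering code. Moving the bias across this hyperplane goes unnoticed by a learner, but an adversary can exploit it. For the converse, we apply a distance criterion, similar to that of [10], separately at each scale of the weights.

Two ideas are borrowed. Bandeira, Ferber and Kwan [12] studied the Hamming distance from a random vertex to one hyperplane with nonzero coefficients, and showed that its least possible typical value is $(1+o(1))\log_3\log n$. The use of weights at many scales, and the cube-root recursion over heavy and light coordinates, originate in their work. Here we need hyperplanes of superpolynomially small measure, and an estimate for *pairs* of halfspaces whose constants do not grow with the radius. For bounded weights we use a lemma from the decision list compression theorem of Lovett, Wu and Zhang [13].

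Section II defines the model, and Section III gives two simple bounds. Section IV constructs the code and settles the original problem. Section V determines the sample complexity, and Section VI treats bounded weights.

## II. Preliminaries

Throughout, $n\ge2$, logarithms are to base 2 unless indicated, and $\mu$ is the uniform measure on $\{\pm1\}^n$. A *neuron*, or halfspace, is a function $\tau(\mathbf x)=\operatorname{sign}(\mathbf x\mathbf w^\top-\theta)$ on $\{\pm1\}^n$, where $\operatorname{sign}(0)=1$. There are at most $2^{n^2}$ neurons [14].

For $\mathcal D\subseteq\{\pm1\}^n$, let $\mathcal D^{(k)}$ be the set of vertices within Hamming distance $k$ of $\mathcal D$. Let $V_k=\sum_{i\le k}\binom ni$. We use the standard bounds
$$\mu(\mathcal D^{(k)})\le V_k\,\mu(\mathcal D),\qquad V_{a+b}\le V_aV_b,\qquad V_k\le(n+1)^k,$$
as well as $(n/k)^k\le V_k\le(en/k)^k$ for $1\le k\le n$.

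### A. Framework and problem definition

For an integer $0\le\rho\le n$, the *robust risk* between Boolean functions $f$ and $g$ is
$$R_\rho(f,g)=\mu\big(\{f\ne g\}^{(\rho)}\big).$$
Thus $R_0$ is the ordinary error. Since $\{f\neq g\}\subseteq\{f\ne h\}\cup\{h\ne g\}$, the robust risk satisfies the triangle inequality.

Let $m(n,\rho,\varepsilon)$ be the least $m$ for which some learner has the following property. For every neuron $\tau$, given $m$ independent uniform examples labeled by $\tau$, it outputs $h$ with $R_\rho(h,\tau)\le\varepsilon$ with probability at least $2/3$. The learner may be randomized and computationally unbounded, and $h$ need not be a neuron.

Following [4, Def. 1], a class is *efficiently $\rho(n)$-robustly learnable* if robust risk below $\varepsilon$ can be attained with confidence $1-\delta$, by a polynomially evaluable hypothesis, from a number of examples polynomial in $n$, $1/\varepsilon$, $1/\delta$ and the description length of the target. Weights are written in binary. All the targets in our lower bounds have description length polynomial in $n$.

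**Problem Definition:** Determine the budgets $\rho(n)$ for which neurons are efficiently $\rho(n)$-robustly learnable under $\mu$.

The next lemma is standard. It reduces the problem to comparing $R_\rho$ with $R_0$ on pairs of neurons.

**Lemma 1.** *Let $0<\eta\le1$.*

*(a) If two neurons satisfy $R_0(\tau,\tau')\le\eta$ and $R_\rho(\tau,\tau')>2\varepsilon$, then $m(n,\rho,\varepsilon)\ge1/(3\eta)$. This holds even if the target is known to be $\tau$ or $\tau'$.*

*(b) Given at least $(n^2+\ln(1/\delta))/\eta$ examples labeled by $\tau$, with probability at least $1-\delta$ every neuron $h$ consistent with them has $R_0(h,\tau)\le\eta$.*

*Proof.* For (a), run the learner on both targets with the same $m$ points and the same coins. With probability at least $1-m\eta$ the labels coincide, and hence so do the outputs. By the triangle inequality, a common output fails for one of the two targets. The two failure probabilities sum to at most $2/3$, so $1-m\eta\le2/3$.

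For (b), the probability that some neuron with error above $\eta$ is consistent with $m$ examples is at most $2^{n^2}e^{-\eta m}\le\delta$. ∎

A consistent neuron can be found in polynomial time by linear programming.

**Example 1.** Let $n=\rho(2^b-1)$, and let $\mathcal C$ be the direct sum of $\rho$ Hamming codes of length $2^b-1$. Then $\mu(\mathcal C)=2^{-b\rho}$, and $\mathcal C^{(\rho)}$ is the whole cube. By the proof of Lemma 1(a), any class containing two functions that differ exactly on $\mathcal C$ requires $2^{b\rho}/3$ examples for $\varepsilon\le1/3$.

Example 1 does not apply to neurons, which compute a single sum over the reals rather than many sums modulo 2. Section IV supplies a code that fits in a single sum.

### B. Distance from a hyperplane

Suppose that $\mathbf x$ and $\mathbf z$ differ exactly on the set of coordinates $\mathcal F$, and that $\tau(\mathbf x)\ne\tau(\mathbf z)$. Then
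$$|\mathbf x\mathbf w^\top-\theta|\le2\sum_{i\in\mathcal F}|w_i|.\tag{1}$$
Bounding each $|w_i|$ by $\lVert\mathbf w\rVert_\infty$ gives the criterion used in [10]: the $\ell_1$-distance $|\mathbf x\mathbf w^\top-\theta|/\lVert\mathbf w\rVert_\infty$ from $\mathbf x$ to the hyperplane is at most $2|\mathcal F|$. We keep the individual weights, and combine (1) with the Littlewood–Offord bound of Erdős.

**Lemma 2** ([15]). *If at least $t\ge1$ entries of $\mathbf w$ have absolute value at least $a>0$, then for every real $\theta$ and every integer $\ell\ge0$,*
$$\mu\{\mathbf x:|\mathbf x\mathbf w^\top-\theta|\le\ell a\}\le(\ell+1)/\sqrt t.$$

Indeed, by Sperner's theorem a half-open interval of length $2a$ has probability at most $2^{-t}\binom t{\lfloor t/2\rfloor}\le 1/\sqrt t$, and $\ell+1$ such intervals suffice.

## III. Two Elementary Bounds

### A. Learnability by a union bound

Since $R_\rho\le V_\rho R_0$, Lemma 1(b) with $\eta=\varepsilon/V_\rho$ shows that
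$$\big\lceil(n^2+\ln(1/\delta))\,V_\rho/\varepsilon\big\rceil\tag{2}$$
examples suffice. In particular, neurons are efficiently $\rho$-robustly learnable for every constant $\rho$.

### B. Hardness from conjunctions

The conjunction of $\rho$ variables and the constant $-1$ have $R_0=2^{-\rho}$ and $R_\rho=1$. Hence, for $\varepsilon\le1/3$,
$$m(n,\rho,\varepsilon)\ge2^\rho/3.\tag{3}$$
Up to the constant in the exponent, this is the bound of [4]. One flip costs a factor of about $n$ in (2), and a factor of 2 in (3). We show next that the former is correct.

## IV. Hardness from a Covering Code

**Example 2.** Suppose that each of the weights $1,\dots,9,\ 10,\dots,90,\ 100,\dots,900$ is replicated enough times that a typical $\mathbf x$ has a $+1$ on some copy of each. If $\mathbf x\mathbf w^\top-\theta=2\cdot407$, then flipping one input of weight 400 and one of weight 7 moves $\mathbf x$ onto the hyperplane. In this way three flips correct a thousand different values of the sum.

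In general we allow a different radix for each digit. Fix positive integers $b_1,\dots,b_k$ and $K$, and let
$$B_j=b_1+\dots+b_j,\qquad B=B_k,\qquad u_j=2^{B-B_j},\qquad n_j=2^{b_j}(2b_j+4),$$
where $B_0=0$. Thus $u_0=2^B$ and $u_k=1$. Assume that $n\ge K-1+\sum_jn_j$, and define $\mathbf w$ as follows.

- For every $j\in[k]$ and every digit $1\le d<2^{b_j}$, there is a *cell* $(j,d)$ of $2b_j+4$ coordinates, each of weight $du_j$.
- There are $K-1$ *spare* coordinates of weight $u_0$.
- All other coordinates have weight zero.

The weights are integers, and $\lVert\mathbf w\rVert_1\le n2^B$.

**Lemma 3.** *Let $\lambda=\sum_j2^{-b_j}$, and let $S$ be a positive integer with $S^2\ge\sum_jn_j4^{-B_{j-1}}$. There are two neurons $\tau,\tau'$ with weight vector $\mathbf w$ such that*
$$R_0(\tau,\tau')\le2^{-B}\qquad\text{and}\qquad R_\rho(\tau,\tau')\ge\frac{7}{8\lceil32S/K\rceil}$$
*for every $\rho\ge k+K-1+\lfloor\lambda\rfloor$.*

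*Proof.* For an integer $\theta$, the neurons with biases $\theta$ and $\theta+1$ differ exactly on
$$\mathcal C=\{\mathbf x\in\{\pm1\}^n:\mathbf x\mathbf w^\top=\theta\}.$$
The weights $2^iu_j$ with $0\le i<b_j$ are precisely $1,2,4,\dots,2^{B-1}$. Choose one coordinate with each of these weights, and fix all the others. The $2^B$ assignments to the chosen coordinates give distinct sums. Hence $\mu(\mathcal C)\le2^{-B}$ for every $\theta$, and it remains to choose $\theta$.

Call a cell *empty* in $\mathbf x$ if all its entries are $-1$. Let $Z$ be the number of empty cells, and obtain $\mathbf x'$ by flipping the first entry of each of them. Then
$$\mathbb EZ\le\sum_j2^{b_j}2^{-2b_j-4}=\lambda/16.$$

Let $L(\mathbf x)$ be the contribution of the cells to $\mathbf x\mathbf w^\top$. The cells with first index $j$ contain at most $n_j$ coordinates, with weights below $u_{j-1}=2^{-B_{j-1}}u_0$. Therefore $\mathbb E|L(\mathbf x)|\le(\mathbb EL(\mathbf x)^2)^{1/2}\le Su_0$. Moreover,
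$$\mathbb E|L(\mathbf x')-L(\mathbf x)|\le\sum_{j=1}^k2^{-b_j-4}\cdot2u_{j-1}=\frac18\sum_{j=1}^ku_j\le u_0.$$
Thus $\mathbb E|L(\mathbf x')|\le2Su_0$. By two applications of Markov's inequality, with probability at least $7/8$ we have both $Z\le\lambda$ and $|L(\mathbf x')|<32Su_0$.

All values of $L$ have the same parity, so at most $32Su_0$ of them lie in this range. They are covered by $\lceil32S/K\rceil$ progressions of the form
$$\{a,\ a+2,\ \dots,\ a+2(Ku_0-1)\}.$$
Hence, for some $a$, the event that $Z\le\lambda$ and $L(\mathbf x')$ lies in this progression has probability at least $7/(8\lceil32S/K\rceil)$. Set $\theta=a+(K-1)u_0$.

For $\mathbf x$ in this event, expand
$$\frac{L(\mathbf x')-a}2=d_0u_0+\sum_{j=1}^kd_ju_j,\qquad0\le d_0<K,\quad0\le d_j<2^{b_j}.$$
No cell of $\mathbf x'$ is empty. For each $j\in[k]$ with $d_j\ne0$, flip a $+1$ entry of $\mathbf x'$ in the cell $(j,d_j)$. Then reset the spare coordinates so that exactly $d_0$ of them equal $-1$. The weighted sum becomes
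$$L(\mathbf x')-2\sum_{j=1}^kd_ju_j+(K-1-2d_0)u_0=\theta.$$
We have reached $\mathcal C$ from $\mathbf x$ with at most $\lfloor\lambda\rfloor+k+K-1$ flips. ∎

Equal radices already settle the problem.

**Theorem 1.** *Let $n$ be sufficiently large, let $1\le k\le n^{1/3}$ be an integer, and let $\rho\ge k$. Then*
$$m\Big(n,\rho,\frac1{100\sqrt n}\Big)\ \ge\ \frac13\Big(\frac n{6k\log n}\Big)^k\ \ge\ \frac{n^{k/2}}3,$$
*even for targets with integer weights and $\lVert\mathbf w\rVert_1\le n^{k+1}$. Consequently, neurons are efficiently $\rho(n)$-robustly learnable under the uniform distribution if and only if $\rho(n)=O(1)$.*

*Proof.* Apply Lemma 3 with $K=1$, $S=\lceil\sqrt n\rceil$, and all $b_j$ equal to $b=\lfloor\log\frac n{3k\log n}\rfloor$. Since $2b+4\le3\log n$, we have $\sum_jn_j\le n\le S^2$. Further,
$$2^b\ge\frac n{6k\log n}\ge\sqrt n>k,$$
so $\lambda<1$. The lemma gives $R_0\le2^{-kb}$ and
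$$R_k\ge\frac7{256\lceil\sqrt n\rceil}>\frac2{100\sqrt n}.$$
The lower bound follows from Lemma 1(a), and $\lVert\mathbf w\rVert_1\le n2^{kb}\le n^{k+1}$.

If $\rho(n)$ is unbounded, then so is $k=\min\{\rho(n),\lfloor n^{1/3}\rfloor\}$, and no polynomial bounds the number of examples. If $\rho(n)$ is bounded, use (2). ∎

## V. The Sample Complexity at Every Accuracy

Theorem 1 uses an accuracy that tends to zero with $n$. At coarser accuracy, some flips turn out to be free. Define
$$\rho_0=\Big\lfloor\log_3\frac{\log(n/\varepsilon)}{\log(1/\varepsilon)}\Big\rfloor.$$

**Theorem 2.** *For every $\gamma\in(0,1)$ there is a constant $C$ with the following property. For all $n\ge2$, $0<\varepsilon\le1/3$ and $0\le\rho\le n/C$, and for $r=\max\{\rho-\rho_0,0\}$,*
$$n^{-C}\,V_r^{1-\gamma}\ \le\ m(n,\rho,\varepsilon)\ \le\ (n/\varepsilon)^C\,V_r^{1+\gamma}.$$
*The upper bound is attained by returning any consistent neuron. In particular, for every fixed $\varepsilon\le1/3$, the function $m(n,\rho(n),\varepsilon)$ is polynomially bounded if and only if $\rho(n)\le\log_3\log n+O(1)$.*

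The last assertion follows from the two bounds. Indeed, $m$ is nondecreasing in $\rho$, we have $\rho_0=\log_3\log n+O(1)$ for fixed $\varepsilon$, and $V_r$ is polynomially bounded exactly when $r$ is bounded.

### A. Learnability from distance

Fix two neurons $\tau,\tau'$ with weight vectors $\mathbf w,\mathbf w'$. Let $\mathcal D=\{\tau\ne\tau'\}$ and $p_k=\mu(\mathcal D^{(k)})$. As in [12], either the adversary uses heavy coordinates, which are few, or its starting point is close to a hyperplane. We use a separate notion of heaviness for each flip, which keeps the second alternative independent of $k$.

**Lemma 4.** *For all positive integers $k$ and $t$,*
$$p_k\le p_0+\frac5{\sqrt t}+\sum_{s=1}^k(2\cdot16^st)^s\,p_{k-s}.$$

*Proof.* Let $\mathcal T_s$ consist of the $\min\{n,16^st\}$ coordinates with the largest $|w_i|$, breaking ties arbitrarily, and let $a_s=\min_{i\in\mathcal T_s}|w_i|$. Define $\mathcal T'_s$ likewise for $\mathbf w'$, and put $\mathcal U_s=\mathcal T_s\cup\mathcal T_s'$.

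Let $\mathbf x\in\mathcal D^{(k)}\setminus\mathcal D$. Choose a set $\mathcal F$ of at most $k$ coordinates whose flipping moves $\mathbf x$ into $\mathcal D$. There are two cases.

**Case 1:** $|\mathcal F\cap\mathcal U_s|\ge s$ for some $s\in[k]$. Then flipping some $s$-subset of $\mathcal U_s$ moves $\mathbf x$ into $\mathcal D^{(k-s)}$. Flipping a fixed set preserves $\mu$, so for each $s$ these points have measure at most $(2\cdot16^st)^sp_{k-s}$.

**Case 2:** $|\mathcal F\cap\mathcal U_s|<s$ for every $s\in[k]$. Since $\mathbf x\notin\mathcal D$, flipping $\mathcal F$ changes the value of one of the neurons, say $\tau$. List $\mathcal F$ as $i_1,i_2,\dots$ in nonincreasing order of $|w_i|$. For each $s\le|\mathcal F|$, one of $i_1,\dots,i_s$ lies outside $\mathcal T_s$. Hence $|w_{i_s}|\le a_s$ and $|\mathcal T_s|=16^st$.

Choose $s$ to maximize $2^s|w_{i_s}|$. The maximum is positive because $\tau$ changes, so $a_s>0$. Also,
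$$\sum_{i\in\mathcal F}|w_i|\le2^s|w_{i_s}|\sum_{j\ge1}2^{-j}\le2^sa_s.$$
By (1), $|\mathbf x\mathbf w^\top-\theta|\le2^{s+1}a_s$. By Lemma 2, the points satisfying this inequality have measure at most $(2^{s+1}+1)/(4^s\sqrt t)$. Summing over $s$ and over the two neurons bounds Case 2 by $14/(3\sqrt t)<5/\sqrt t$. ∎

**Lemma 5.** *For an integer $r\ge0$, let $r^+=r+\lceil3\log(r+1)\rceil$. Then for every $k\ge r$,*
$$p_k\le200\,(V_{r^+}\,p_0)^{3^{r-k}}.$$
*In particular, $R_k(\tau,\tau')\le200\,R_0(\tau,\tau')^{3^{-k}}$ in every dimension.*

*Proof.* Let $\beta=V_{r^+}p_0$. We may assume that $0<\beta<1$. For $k\le r^+$ we have $p_k\le\beta$, which proves the claim for $r\le k\le r^+$.

Let $k>r^+$, and proceed by induction. Put $\ell=k-r\ge1$ and $u=\beta^{3^{-\ell}}$. We must show that $p_k\le200u$, so we may assume that $u<1/200$. For every $s\in[k]$,
$$p_{k-s}\le200\,u^{3^{\min\{s,\ell\}}}.\tag{4}$$
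For $s\le\ell$ this is the induction hypothesis. For $s>\ell$ it follows from $p_{k-s}\le\beta=u^{3^\ell}$.

We claim that $3^{\min\{s,\ell\}}\ge(s+1)^2$ for $2\le s\le k$. This is clear if $s\le\ell$. Otherwise $r\ge1$, so $\ell\ge3\log(r+1)+1\ge4$, and
$$s+1\le r+1+\ell\le2^{(\ell-1)/3}+\ell\le3^{\ell/2}.$$

Now apply Lemma 4 with $t=\lceil1/(256u^2)\rceil\le1/(128u^2)$. We have $p_0\le u$ and $5/\sqrt t\le80u$. By (4), the term $s=1$ is at most $32t\cdot200u^3\le50u$. By (4) and the claim, the terms with $s\ge2$ sum to at most
$$\sum_{s\ge2}16^{s^2}u^{-2s}\cdot200\,u^{(s+1)^2}=200u\sum_{s\ge2}(16u)^{s^2}\le u.$$
Altogether $p_k\le132u$. ∎

*Proof of the upper bound in Theorem 2.* Let $\eta=(\varepsilon/200)^{3^{\rho_0}}/V_{r^+}$. Since $0\le\rho-r\le\rho_0$, Lemma 5 shows that any two neurons with $R_0\le\eta$ have $R_\rho\le\varepsilon$.

As $\varepsilon\le1/3$, we have $\varepsilon/200\ge\varepsilon^6$. The definition of $\rho_0$ gives $\varepsilon^{3^{\rho_0}}\ge\varepsilon/n$. Hence $1/\eta\le(n/\varepsilon)^6V_{r^+}$, and by Lemma 1(b),
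$$m(n,\rho,\varepsilon)\le(n/\varepsilon)^9\,V_r\,V_\ell,\qquad\text{where }\ell=\lceil3\log(r+1)\rceil.$$
We may take $C\ge2$, so that $r\le n/2$. For $r\ge1$ we then have $\log n\le(1+\log r)\log(n/r)$, and therefore
$$\log V_\ell\le2\ell\log n\le\frac{2\ell(1+\log r)}r\,\log V_r.$$
Thus $V_\ell\le V_r^\gamma$ once $r$ exceeds a constant that depends on $\gamma$. For smaller $r$, the factor $V_\ell$ is at most a fixed power of $n$. ∎

### B. Hardness from growing radices

At fixed accuracy, the parameter $S$ in Lemma 3 must stay bounded. The first radix must then be small, and each later radix can be about the square of the product of the earlier ones. So $B_j$ roughly triples with each flip until the dimension limits its growth, matching the cube roots in Lemma 5.

*Proof of the lower bound in Theorem 2.* Let $K=2^{21}$. The two constant neurons show that $m\ge1$. Hence, by enlarging $C$, we may assume that $\gamma r/6\ge K+4$. In particular, $\rho=\rho_0+r$.

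Let $b$ be the largest integer with $2^b(2b+4)\le n/(4r)$. Since $n/r\ge C$, a sufficiently large $C$ guarantees that
$$b\ge(1-\gamma/3)\log(en/r),\qquad2^{-b}\le\gamma/6,\qquad n\ge2K.$$
Put $q_0=\max\{16,\lfloor\log(1/\varepsilon)\rfloor\}$, and define
$$b_j=\min\big\{b,\ 2q_{j-1}-\lceil3\log q_{j-1}\rceil\big\},\qquad q_j=q_{j-1}+b_j.$$
For integers $q\ge16$ we have $2q-\lceil3\log q\rceil\ge q$. Therefore the $b_j$ increase strictly until they reach $b$, and then remain equal to $b$. Let $J$ be the number of indices with $b_j<b$.

We first show that $J\le\rho_0+3$. Let $\psi(q)=q-3\log q$, and note that $\psi(q_0)\ge q_0/4\ge\log(1/\varepsilon)/8$. For $1\le j\le J$ and $q=q_{j-1}$,
$$\psi(q_j)\ge3q-3\log q-1-3\log(3q)\ge3q-9\log q=3\psi(q).$$
If $J\ge1$, it follows that
$$\log n\ge b_J\ge q_{J-1}\ge3^{J-1}\log(1/\varepsilon)/8.$$
Hence $3^{J-1}<8\cdot3^{\rho_0+1}$, which gives $J\le\rho_0+3$.

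Now apply Lemma 3 to $b_1,\dots,b_k$, with
$$k=J+r',\qquad r'=\lceil(1-\gamma/3)r\rceil,\qquad S=2^{q_0}.$$
We check its three requirements.

*Length.* The first $J$ values of $b_j$ are distinct and smaller than $b$. Hence $\sum_jn_j\le(1+r')2^b(2b+4)\le n/2$, which leaves room for the spare coordinates.

*The bound on $S$.* For $q=q_{j-1}$ we have $n_j\le4^qq^{-3}(4q+4)\le5\cdot4^q/q^2$. The $q_j$ are distinct integers, and $B_{j-1}=q_{j-1}-q_0$. Therefore
$$\sum_jn_j4^{-B_{j-1}}\le4^{q_0}\sum_{q\ge16}\frac5{q^2}\le S^2.$$

*Radius.* We have $\lambda\le1+r2^{-b}\le1+\gamma r/6$, so
$$k+K-1+\lambda\le\rho_0+r-\gamma r/6+K+4\le\rho.$$

The lemma yields two neurons with $R_0\le2^{-B}$ and $R_\rho\ge\frac78\,2^{16-q_0}$. The latter exceeds $2\varepsilon$: it equals $7/8$ if $q_0=16$, and otherwise $2^{-q_0}\ge\varepsilon$. Finally,
$$B\ge r'b\ge(1-\gamma/3)^2\,r\log(en/r)\ge(1-\gamma)\log V_r.$$
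By Lemma 1(a), $m(n,\rho,\varepsilon)\ge V_r^{1-\gamma}/3$. ∎

## VI. Learnability from Bounded Weights

The hard neurons above have superpolynomial weights, and we now show that this is unavoidable for $\rho=O(\log n)$. Say that a neuron has *weight at most $W$* if it has a representation with $\mathbf w\in\mathbb Z^n$ and $\lVert\mathbf w\rVert_1\le W$. For $W\ge n$, this includes the binary neurons of [10].

A *term* is a pair $(\mathcal F,\mathbf y)$ with $\mathcal F\subseteq[n]$, $|\mathcal F|\le\rho$ and $\mathbf y\in\{\pm1\}^{\mathcal F}$. A vertex *matches* the term if it equals $\mathbf y$ on $\mathcal F$. The following lemma is the core of the argument in [13]. We include its proof for completeness.

**Lemma 6.** *Given a list of terms $(\mathcal F_i,\mathbf y_i)$, let $\mathcal X_i$ be the set of vertices whose first matching term is the $i$-th one. Then $\sum_i\mu(\mathcal X_i)^{2/3}\le3^\rho$.*

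*Proof.* Let $\sigma\in\{1,-1,*\}^n$ have independent entries, with probabilities $\frac14,\frac14,\frac12$ respectively. Let $\pi_i$ be the probability that $\sigma$ has a completion in $\mathcal X_i$.

Two conditionally independent uniform completions $\mathbf x,\tilde{\mathbf x}$ of $\sigma$ form a $\frac12$-correlated pair of uniform vertices. By the small-set expansion theorem [16, Sec. 9.5], $\Pr[\mathbf x,\tilde{\mathbf x}\in\mathcal X]\le\mu(\mathcal X)^{4/3}$ for every set $\mathcal X$. By Cauchy–Schwarz,
$$\mu(\mathcal X_i)^2\le\pi_i\,\mathbb E_\sigma\big[\Pr[\mathbf x\in\mathcal X_i\mid\sigma]^2\big]\le\pi_i\,\mu(\mathcal X_i)^{4/3}.$$
It therefore suffices to show that $\sum_i\pi_i\le3^\rho$.

Suppose that $\sigma$ has a completion $\mathbf x\in\mathcal X_i$. Obtain $\sigma'$ by filling the stars of $\sigma$ in $\mathcal F_i$ according to $\mathbf y_i$. Since $\mathbf x$ also completes $\sigma'$, the $i$-th term is the first one matched by the fixed entries of $\sigma'$. Hence $\sigma'$ determines $i$. Together with the set of filled positions, it also determines $\sigma$. If $j$ positions were filled, then $\Pr[\sigma]=2^j\Pr[\sigma']$. Consequently,
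$$\sum_i\pi_i\le\sum_{\sigma'}\Pr[\sigma']\sum_j\binom\rho j2^j=3^\rho.\qquad∎$$

**Lemma 7.** *If $\tau$ and $\tau'$ have weight at most $W$, then*
$$R_\rho(\tau,\tau')\le(2W+1)^2\,3^\rho\,R_0(\tau,\tau')^{1/3}.$$

*Proof.* Let $\mathcal D=\{\tau\ne\tau'\}$. Define the *syndrome* of a term $(\mathcal F,\mathbf y)$ as
$$\Delta=\Big(\sum_{i\in\mathcal F}y_iw_i,\ \sum_{i\in\mathcal F}y_iw_i'\Big).$$
It takes at most $(2W+1)^2$ values. If $\mathbf x$ matches the term, then flipping $\mathcal F$ subtracts $2\Delta$ from $(\mathbf x\mathbf w^\top,\mathbf x\mathbf w'^\top)$.

Let $\mathcal A_\Delta$ be the set of vertices that are moved into $\mathcal D$ by flipping some matching term with syndrome $\Delta$. These sets cover $\mathcal D^{(\rho)}$. Membership in $\mathcal D$ depends only on the two weighted sums. Hence a vertex of $\mathcal A_\Delta$ is moved into $\mathcal D$ by *every* matching term with syndrome $\Delta$.

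List the terms with syndrome $\Delta$, and let $\mathcal X_i$ be as in Lemma 6. Flipping $\mathcal F_i$ maps $\mathcal A_\Delta\cap\mathcal X_i$ injectively into $\mathcal D$. Therefore
$$\mu(\mathcal A_\Delta)=\sum_i\mu(\mathcal A_\Delta\cap\mathcal X_i)\le\mu(\mathcal D)^{1/3}\sum_i\mu(\mathcal X_i)^{2/3}\le3^\rho\mu(\mathcal D)^{1/3}.$$
Summing over $\Delta$ completes the proof. ∎

**Theorem 3.** *Let $W=W(n)\ge n$. Neurons of weight at most $W$ are efficiently $\rho(n)$-robustly learnable under the uniform distribution if and only if*
$$2^\rho\cdot\min\{W,n^\rho\}\le n^{O(1)}.$$
*In particular, for polynomial $W$ the robustness threshold is $\Theta(\log n)$.*

*Proof.* Assume that the condition holds. If $n^\rho\le W$, then $V_\rho\le2^\rho n^\rho$ is polynomial, and (2) applies.

Otherwise, run the perceptron algorithm on the points $(\mathbf x,-1)$ until it is consistent with the sample. The bias of the target can be taken to be a half-integer of absolute value at most $W+\frac12$. Then $|\mathbf x\mathbf w^\top-\theta|\ge\frac12$ for all $\mathbf x$, and $\lVert(\mathbf w,\theta)\rVert_2^2\le2(W+1)^2$. By the perceptron convergence theorem [17], there are at most $8(n+1)(W+1)^2$ updates. The output therefore has weight at most $W'=8n(n+1)(W+1)^2$. By Lemma 7, it suffices to use Lemma 1(b) with
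$$\eta=\Big(\frac{\varepsilon}{(2W'+1)^2\,3^\rho}\Big)^3,$$
and $1/\eta$ is polynomial in $n/\varepsilon$.

Conversely, the neurons in (3) have weight at most $n$, so efficient learning forces $2^\rho\le n^{O(1)}$. If $\min\{W,n^\rho\}$ is not polynomially bounded, then
$$k=\min\{\rho,\ \lfloor\log_nW\rfloor-1,\ \lfloor n^{1/3}\rfloor\}$$
is unbounded. Theorem 1 then gives targets of weight at most $W$ that require $n^{k/2}/3$ examples at accuracy $1/(100\sqrt n)$. ∎

## VII. Discussion and Future Research

We determined the robustness threshold of halfspaces by viewing a hyperplane as a code. The threshold is constant in general, $\log_3\log n+O(1)$ at fixed accuracy, and logarithmic for polynomial weights. In each case a standard learner attains it, so training designed for robustness cannot raise the threshold. Several questions remain.

1. Find the exact polynomial factors in Theorem 2, starting with $\rho=1$.
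2. Extend the upper bounds of Theorems 2 and 3 to the log-Lipschitz distributions studied in [3], [4].
3. Find the fixed-accuracy threshold of polynomial threshold functions of bounded degree.
4. Determine how the threshold changes when the learner may ask membership queries.
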